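# On the Limits of Avoiding Preemption in Unit-Time Open Shops

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper deals with open shops with unit processing times, release dates and deadlines. If the dates are integers, or if preemption is allowed, feasibility reduces to a parallel-machine problem and can be decided in polynomial time. We prove that without preemption the problem is strongly NP-complete for four machines and half-integer dates, even if a feasible parallel-machine schedule is given. More generally, $O4\mid p_{ik}=p,\ r_i\mid L_{\max}$ is strongly NP-hard for every fixed integer $p\ge2$. Unless P = NP, no polynomial transformation of parallel-machine schedules into open-shop schedules can therefore avoid preemption whenever the release dates and deadlines permit it.

**Keywords:** open-shop problem, parallel-machine problem, equal processing times, preemption, NP-hardness.

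## 1 Introduction

We consider jobs $J_1,\dots,J_n$ and machines $M_1,\dots,M_m$. Job $J_i$ has a *window* $[r_i,d_i]$, and a schedule is *feasible* if every job is processed within its window. A machine handles at most one job at a time, and a job occupies at most one machine at a time.

In *Problem A′* the machines are identical, every job needs $m$ time units, and preemption is allowed. In *Problem B′* every job needs one time unit on each machine, in any order, and preemption is again allowed.

Bräsel and Shakhlevich [1] proved that these problems are equivalent. Their *splitting rule* cuts each interval with a constant set of running jobs into $m$ equal parts and rotates the jobs over the machines. Every job keeps its processing periods, so windows are respected. Feasibility of Problem A′ is a network flow problem (Horn [6]).

The splitting rule creates many preemptions. For integer windows none is needed, since an integer flow can be turned into a nonpreemptive open-shop schedule by edge colouring (Brucker et al. [2]). For non-integer dates, [1] falls back on the splitting rule. This leaves the question whether a better transformation could dispense with preemption whenever the instance permits it. We show that this is impossible in polynomial time unless P = NP.

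For a fixed positive integer $p$ we define the following problem.

**Problem $C_p$.** There are four machines, every job has one unit operation on each of them, and all $r_i,d_i$ are multiples of $1/p$. Is there a feasible schedule without preemption?

After multiplying all times by $p$, this is the decision version of $O4\mid p_{ik}=p,\ r_i\mid L_{\max}$ with integer data. Problem $C_1$ is polynomially solvable. We prove that Problem $C_p$ is strongly NP-complete for every $p\ge2$. In contrast, nonpreemptive jobs of equal length on identical parallel machines can be scheduled in polynomial time for arbitrary windows (Simons [12]).

In Section 2 we describe short blocks of jobs which leave free time on the machines in only a few possible ways. In Section 3 we assemble them into cells, each of which chooses one entry from a list. Section 4 introduces an auxiliary problem on such choices, and Section 5 completes the reduction. Earlier hardness results are compared with ours in Section 6.

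## 2 The Description of the Blocks

We fix $p\ge2$ and put $\theta=1/p$. A job is *tight* if its window has length 4. The start times of its four operations are then fixed, and only its machine order is free. All other jobs are *loose*.

The time horizon is a sequence of *blocks*. Consecutive blocks are separated by an interval of length 4 which is the common window of four tight jobs. These jobs occupy all machines, so every other operation lies inside one block.

There are four types of blocks. Times are measured from the beginning of the block.

| type | length | release dates of its tight jobs | capacity |
|---|---|---|---|
| E | $1$ | none | 4 |
| D | $4+\theta$ | $0,\ \theta$ | 7 |
| F | $5+\theta$ | $0,\ 1+\theta$ | 12 |
| G | $6+\theta$ | $0,\ 0,\ 2+\theta,\ 2+\theta$ | 8 |

A *hole* is a unit interval on one machine reserved for an operation of a loose job. It may not overlap other holes or tight operations on that machine. A *pattern* of a block is a schedule of its tight jobs together with as many holes as its capacity.

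**Lemma 1** *No block admits more holes than its capacity. The patterns have the following form.*

- *Type E: every machine has one hole.*
- *Type D: one machine has one hole, and the others have two each.*
- *Type F: there is a permutation $\rho=(\rho_1,\dots,\rho_4)$ of $0,1,2,3$ such that $M_k$ has $\rho_k$ holes filling $[0,\rho_k]$ and $3-\rho_k$ holes filling $[\rho_k+2+\theta,\ 5+\theta]$.*
- *Type G: there is a pair $X$ of machines with holes starting at $4+\theta$ and $5+\theta$. The other two machines have holes starting at $0$ and $1$.*

*Every choice of the exceptional machine, of $\rho$ or of $X$ is realized by a pattern.*

**Proof:** Type E is evident. In a block of length $\ell+\theta$ a machine has at most $\ell$ operations, holes included. Suppose that it has exactly $\ell$. Then the $j$-th starts at $j-1+\delta_j$, where
$$0\le\delta_1\le\dots\le\delta_\ell\le\theta .$$
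Call a tight job *early* if it is released at 0, and *late* otherwise. Early operations have $\delta_j=0$ and late operations have $\delta_j=\theta$. Hence on such a machine all early operations precede all late ones.

*Type D.* The machine which starts the late job at time $\theta$ must process the early job afterwards, so it has at most three operations. This leaves at most $15-8=7$ holes, distributed as stated in case of equality. The machine orders $(1,2,3,4)$ for the early job and $(4,1,2,3)$ for the late job attain the bound.

*Type F.* There are at most $20-8=12$ holes. In case of equality, on every machine the late operation starts at least $1+\theta$ after the early one. The average of these four differences is $1+\theta$, so all of them equal $1+\theta$. Take for $\rho_k$ the start of the early operation on $M_k$. Conversely, any common machine order of the two jobs gives such a pattern.

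*Type G.* There are at most $24-16=8$ holes. In case of equality, let a machine start its early operations at $a<a'$ and its late operations at $c<c'$. Then $a'\ge a+1$, $c\ge a'+1+\theta$ and $c'\ge c+1$. Therefore
$$c+c'-a-a'\ge4+2\theta .$$
The sum of the left-hand sides over the four machines is $8(2+\theta)$, so equality holds everywhere. Exactly two early operations start at each of the times $0,1,2,3$. Since $a'=a+1$, two machines have $a=0$ and two have $a=2$. The former are the pair $X$. Conversely, let each two jobs with a common window spend two time units on $X$ and then two on the other pair. ■

In the finished instance, the number of loose operations will equal the total capacity of the blocks. A feasible schedule must then use a pattern in every block and fill all holes. Until Section 5 we assume that every block has a pattern and that loose jobs are processed in holes.

A *crew* is a set of at least 12 loose jobs with a common window.

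**Lemma 2** *Let a set of holes lie in the window of a crew of $N$ jobs. The crew can be processed in exactly these holes if and only if each machine has $N$ of them.*

**Proof:** Necessity is clear. For sufficiency, regard the holes as edges of a bipartite multigraph between machines and blocks. A block has at most $12\le N$ holes, so the maximum degree is $N$. By König's theorem [8], the edges can be partitioned into $N$ matchings. Each matching has one hole on every machine, in four different blocks, and serves one job. ■

## 3 The Construction of the Cells

A part of the construction *offers* a vector $y\in\mathbb Z^4$ if $y_k$ of its holes on $M_k$ remain after its own crews have been processed.

Let $\mathbf 1=(1,1,1,1)$. For a pair $X$ of machines, let $\bar X$ be the other pair and $\mathbf 1_X$ the indicator vector of $X$. We call
$$\chi_X=\mathbf 1_X-\mathbf 1_{\bar X}=2\cdot\mathbf 1_X-\mathbf 1$$
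a *sign vector*. The six sign vectors are three pairwise orthogonal vectors and their negatives. We have $\chi_X\perp\chi_Y$ exactly when $|X\cap Y|=1$.

Every crew in Subsections 3.1 and 3.2 has 17 jobs. Its window contains exactly 68 holes besides those taken by crews with smaller windows inside it. The crew must therefore take all 68. By Lemma 2, this is possible exactly when there are 17 on each machine.

### 3.1 Chains

A *link* between two G-blocks consists of two D-blocks and twelve E-blocks placed between them, together with a crew. The window of the crew runs from time $5+\theta$ of the first G-block to time 2 of the second.

Let $X$ and $Y$ be the pairs of the two G-blocks. Let $\delta$ be the sum of the unit vectors of the exceptional machines of the two D-blocks. The crew can be processed exactly when
$$\mathbf 1_X+2\cdot\mathbf 1_{\bar Y}+16\cdot\mathbf 1-\delta=17\cdot\mathbf 1 .$$
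Since $\delta\ge0$, this implies $\bar X\subseteq\bar Y$, that is, $X=Y$. Conversely, for $X=Y$ we can take $\delta=\mathbf 1_{\bar X}$.

A *chain* consists of $k+1$ G-blocks joined by $k$ links. All its G-blocks have the same pair $X$, which is arbitrary. The links leave the first four holes of the first block, the last four holes of the last block, and the holes starting at $4+\theta$ in the first $k$ G-blocks. Thus the chain offers
$$2\cdot\mathbf 1_{\bar X}+2\cdot\mathbf 1_X+k\,\mathbf 1_X=2\cdot\mathbf 1+k\,\mathbf 1_X. \tag{1}$$

From now on we write $y\equiv z$ if $y-z$ is an integer multiple of $\mathbf 1$ which is known from the construction and independent of the patterns. For an integer $W\ge1$, a chain with $2W$ links offers a vector $\equiv W\chi_X$. We say that it has *weight* $W$.

A *cut chain* with weights $W,W'\ge1$ is a chain divided at time 3 of one of its G-blocks, with $2W+2$ links before this block and $2W'-2$ after it. No hole and no link window crosses the cut. The two parts offer
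$$2\cdot\mathbf 1_{\bar X}+(2W+2)\mathbf 1_X\equiv W\chi_X
\qquad\text{and}\qquad
2W'\,\mathbf 1_X\equiv W'\chi_X .$$
So a cut chain transmits a sign vector from one side of the cut to the other.

### 3.2 Double chains

A *double chain* with weights $W,W'\ge1$ consists of the following parts, in this order:

1. a chain with $2W+2$ links, whose pair we call $X$;
2. a chain with one link and pair $U$, followed by twelve E-blocks;
3. an F-block with permutation $\rho$;
4. a chain with two links and pair $V$, followed by twelve E-blocks;
5. a chain with $2W'-1$ links and pair $Y$.

We add two crews. The first has its window from time $4+\theta$ of the last block of part 1 to time 3 of the F-block. The second has its window from time $2+\theta$ of the F-block to time 1 of the first block of part 5. No hole lies in both windows.

By Lemma 1 and (1), the conditions for these crews are
$$2\cdot\mathbf 1_X+(2\cdot\mathbf 1+\mathbf 1_U)+12\cdot\mathbf 1+\rho=17\cdot\mathbf 1,$$
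$$(3\cdot\mathbf 1-\rho)+(2\cdot\mathbf 1+2\cdot\mathbf 1_V)+12\cdot\mathbf 1+\mathbf 1_{\bar Y}=17\cdot\mathbf 1 .$$
They simplify to
$$\rho=2\cdot\mathbf 1_{\bar X}+\mathbf 1_{\bar U}=2\cdot\mathbf 1_V+\mathbf 1_{\bar Y}.$$

By uniqueness of binary expansions, $\bar X$ consists of the machines with $\rho_k\in\{2,3\}$, and $\bar Y$ of those with $\rho_k\in\{1,3\}$. Hence $\chi_X\perp\chi_Y$. Conversely, if $\chi_X\perp\chi_Y$, then $\rho=2\cdot\mathbf 1_{\bar X}+\mathbf 1_{\bar Y}$ is a permutation, and both conditions hold with $U=Y$ and $V=\bar X$.

The two crews remove $2\cdot\mathbf 1_X$ from the offer of part 1 and $\mathbf 1_{\bar Y}$ from that of part 5. They use up parts 2–4. Therefore the double chain offers
$$3\cdot\mathbf 1+2W\,\mathbf 1_X+2W'\,\mathbf 1_Y\equiv W\chi_X+W'\chi_Y,$$
where $\chi_X,\chi_Y$ are arbitrary orthogonal sign vectors.

### 3.3 Cells

The time horizon will be divided into consecutive intervals called *cells*. The boundary between two cells is the cut of a cut chain, whose sign vector we call the *boundary vector*. At the two ends of the horizon, ordinary chains take the place of the parts of cut chains.

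**Lemma 3** *Let $b,b'$ be positive even integers. Let a nonempty list of at most nine pairs $(t,t')$ of nonnegative integers be given, with $4t\le b$ and $4t'\le b'$. In time polynomial in $b+b'$ one can construct a cell with the following properties.*

*i) If all crews of the cell are processed, then its two boundary vectors are equal. If the machines are numbered so that they equal $(1,1,-1,-1)$, then the cell offers*
$$(\,b+4\eta t,\ \ b-4\eta t,\ \ b'+4\eta't',\ \ b'-4\eta't'\,), \tag{2}$$
*where $\eta,\eta'\in\{1,-1\}$ and $(t,t')$ or $(t',t)$ is in the list.*

*ii) For every pair $(t,t')$ in the list and all signs $\eta,\eta'$, the crews can be processed so that both boundary vectors are $(1,1,-1,-1)$, the cell offers (2), and the remaining holes lie in pairwise different blocks.*

**Proof:** The proof consists of three parts. We describe the vectors (2) by a system of conditions, normalize this system, and realize it by chains.

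**1.** Let $(t_\sigma,t'_\sigma)$ be the entries of the list. Take variables $u,u',v,w$ and $v_\sigma,w_\sigma,x_\sigma$, each ranging over the six sign vectors. Impose the conditions
$$u'=u,\qquad u\perp v,\quad u\perp w,\quad v\perp w, \tag{3}$$
$$v_\sigma\perp u,\quad v_\sigma\perp w,\quad w_\sigma\perp u,\quad w_\sigma\perp v\qquad\text{for all }\sigma, \tag{4}$$
$$(v+v_\sigma)+(w-w_\sigma)=2x_\sigma\qquad\text{for all }\sigma, \tag{5}$$
$$\sum_\sigma(v-v_\sigma)=2v. \tag{6}$$

By (3) and (4), $v_\sigma=\pm v$ and $w_\sigma=\pm w$. If the two signs agree, the left-hand side of (5) is $2v$ or $2w$. Otherwise it is $0$ or $2v+2w$, which is not twice a sign vector. So (5) can be satisfied exactly when the signs agree. By (6), they are negative for exactly one index $\sigma$, and any index is possible.

Put $\beta=(b+b')/2$ and consider the linear form
$$z=\frac{b-b'}2\,u+\sum_\sigma\Big[(t_\sigma+t'_\sigma)(v-v_\sigma)+(t_\sigma-t'_\sigma)(w-w_\sigma)\Big].$$
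On a solution with selected index $\sigma$ it equals
$$\frac{b-b'}2\,u+2t_\sigma(v+w)+2t'_\sigma(v-w).$$
For $u=(1,1,-1,-1)$, the possible values of $v$ and $w$ are
$$v=(\eta,-\eta,\eta',-\eta'),\qquad w=\pm(\eta,-\eta,-\eta',\eta').$$
With the plus sign, $\beta\mathbf 1+z$ is the vector (2) for $(t_\sigma,t'_\sigma)$. With the minus sign, it is the vector (2) for $(t'_\sigma,t_\sigma)$.

**2.** In each orthogonality condition, replace the two variables by fresh copies, tied to the originals by equations. The orthogonality conditions now concern disjoint pairs of variables and do not involve $u$ or $u'$.

Next, add as many new variables as there are already, and add a last equation stating that the sum of all variables is zero. This does not restrict the old variables, because the new ones can be their negatives.

Denote the variables by $\chi_e$ and the equations by
$$\sum_e a_{je}\chi_e=0,\qquad j=1,\dots,g .$$
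Here $a_{ge}=1$ for all $e$. The number of variables, $g$ and the integers $a_{je}$ are bounded by absolute constants. Write $z=\sum_e a_{0e}\chi_e$, and put
$$A=\sum_{j=0}^g\sum_e|a_{je}|,\qquad H=A+3\beta+1,\qquad W_e=\sum_{j=0}^g a_{je}H^j .$$
Then $W_e\ge H^g-AH^{g-1}\ge1$, and all $W_e$ are polynomially bounded in $b+b'$.

**3.** Represent each variable $\chi_e$ with weight $W_e$, as follows. The variables $u$ and $u'$ are the parts of the cut chains at the two ends of the cell. Each orthogonal pair is a double chain, and every other variable is a chain. Place these one after another between the two ends, together with $4\beta+12$ additional E-blocks.

By Subsections 3.1 and 3.2, these parts together offer $C\,\mathbf 1+\sum_eW_e\chi_e$ for a known integer $C\ge4\beta+12$. The $\chi_e$ are subject only to the orthogonality conditions. Finally, add a crew of $C-\beta$ jobs whose window is the whole cell. The cell then offers
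$$y=\beta\mathbf 1+\sum_eW_e\chi_e .$$

The vector $y$ is nonnegative and its coordinates sum to $4\beta$. Hence $\|\sum_eW_e\chi_e\|_\infty\le3\beta$. If $j\ge1$ were the largest index of a violated equation, we would have
$$\Big\|\sum_eW_e\chi_e\Big\|_\infty\ge H^j-AH^{j-1}>3\beta .$$
So all equations hold and $y=\beta\mathbf 1+z$. This proves i).

For ii), take the corresponding solution of the system and patterns realizing it. The vector (2) is nonnegative and has sum $4\beta$. Set aside the required holes in $4\beta$ different additional E-blocks. Exactly $C-\beta$ holes per machine are left for the last crew, and Lemma 2 applies. ■

## 4 On an Auxiliary Problem with Signed Sums

An instance of the auxiliary problem is a sequence of cells, each with a list of pairs of nonnegative integers. It also has two integer functions $\lambda,\lambda'$ on the cells, called *levels*. We require that, for every $h$, each of the sets $\{c:\lambda(c)\le h\}$ and $\{c:\lambda'(c)\le h\}$ consists of consecutive cells.

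A *solution* chooses for every cell $c$ a pair $(t_c,t'_c)$ from its list and signs $\eta_c,\eta'_c$ such that
$$\sum_{\lambda(c)=h}\eta_ct_c=0,\qquad\sum_{\lambda'(c)=h}\eta'_ct'_c=0\qquad\text{for all }h. \tag{7}$$
In a *weak solution*, any cell may also use a pair from its list with the two entries exchanged.

**Lemma 4** *From a graph $\Gamma$ with at least two vertices one can construct in polynomial time an instance with at most nine pairs per list and all entries below $10^7$, with the following properties. If $\Gamma$ is 3-colourable, there is a solution. If there is a weak solution, $\Gamma$ is 3-colourable.*

**Proof:** Arrange the $s$ vertices in a row. Reverse the row in $T=\binom s2$ steps, each interchanging two neighbours in the row. Every two vertices are interchanged exactly once.

Take cells $L(r,j)$ and $R(r,j)$ for $0\le r\le T$ and $1\le j\le s$. Both represent the vertex in position $j$ after step $r$. The sequence consists of the $L$-cells in decreasing lexicographic order, followed by the $R$-cells in increasing lexicographic order. Put
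$$\lambda(L(r,j))=\lambda(R(r,j))=rs+j,$$
$$\lambda'(L(r,j))=rs+j,\qquad\lambda'(R(r,j))=(r+1)s+j .$$
If step $r$ interchanges positions $j$ and $j+1$, replace the value $rs+j+1$ of $\lambda'$ by $rs+j$. In each half of the sequence both functions are nondecreasing away from the middle, so the requirement on the levels holds.

In every pair, the first entry is a colour $\gamma\in\{1,2,3\}$. For $L(0,j)$ and $R(T,j)$ the second entry is 0.

For $1\le r\le T$, the second entry for $R(r-1,j)$ and $L(r,j)$ is $\kappa_r y$. Here $\kappa_r=10$ for odd $r$ and $\kappa_r=10^4$ for even $r$. If position $j$ does not take part in step $r$, then $y=\gamma$. If step $r$ interchanges positions $j$ and $j+1$, we use the following values.

| cell | $R(r-1,j)$ | $R(r-1,j+1)$ | $L(r,j)$ | $L(r,j+1)$ |
|---|---|---|---|---|
| $y$ | $101\gamma$ | $10\gamma$ | $10\gamma+100\tilde\gamma$ | $\gamma$ |

Here $\tilde\gamma$ ranges over $\{1,2,3\}$, with the restriction $\tilde\gamma\ne\gamma$ if the two interchanged vertices are adjacent in $\Gamma$.

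Consider a weak solution. The condition for $\lambda$ says that $L(r,j)$ and $R(r,j)$ use the same first number. The possible second entries of these two cells and the set $\{1,2,3\}$ are three pairwise disjoint sets. So neither cell has exchanged its entries, and both have the same colour.

At a position not involved in step $r$, the condition for $\lambda'$ says that the colour is unchanged. For the four cells of the table, with colours $\gamma_1,\dots,\gamma_4$, it has the form
$$(\pm\gamma_1\pm\gamma_4)+10(\pm\gamma_2\pm\gamma_3)+100(\pm\gamma_1\pm\tilde\gamma)=0 .$$
Each bracket has absolute value at most 6, so all three vanish. Hence $\gamma_4=\gamma_1$, $\gamma_3=\gamma_2$ and $\tilde\gamma=\gamma_1$. Thus every vertex keeps its colour through all steps, and adjacent vertices have different colours.

Conversely, given a proper colouring, give each cell the colour of its vertex and take $\tilde\gamma=\gamma_1$. With plus signs on the $R$-cells and minus signs on the $L$-cells, (7) holds. ■

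## 5 The Complexity of Problem $C_p$

**Theorem 1** *For every fixed integer $p\ge2$, Problem $C_p$ is strongly NP-complete. It remains so if the input includes a feasible schedule for the corresponding Problem A′ in which every job is processed in four pieces of unit length.*

**Proof:** Rounding all start times down to multiples of $\theta$ preserves feasibility, so the problem is in NP. We reduce from graph 3-colourability, which is NP-complete [5]. Take the instance of Lemma 4 and put $K=4\cdot10^7$.

**1. The instance.** For every cell $c$ we introduce $2K$ loose jobs, called *long jobs*:

- $K$ jobs of the *first kind*, whose window is the union of the cells with $\lambda\le\lambda(c)$;
- $K$ jobs of the *second kind*, whose window is the union of the cells with $\lambda'\le\lambda'(c)$.

Each long job receives a *first home*, which is a cell of its window with maximal $\lambda$. It also receives a *second home*, which is a cell of its window with maximal $\lambda'$. For the jobs introduced for $c$, we take $c$ as the first home of the first kind and as the second home of the second kind. The other homes are chosen identically within each group of $K$ jobs.

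Let $b_c$ and $b'_c$ be the numbers of long jobs with first and second home $c$, respectively. Both are positive multiples of $K$. Construct cell $c$ by Lemma 3 with $b_c$, $b'_c$ and its list. The number of jobs and the length of the horizon are polynomial in the size of $\Gamma$, and all dates are multiples of $\theta$.

**2. A parallel-machine schedule.** Choose any pair and any signs in every cell, and apply Lemma 3 ii). Cell $c$ has $2b_c+2b'_c$ remaining holes, and all remaining holes are disjoint in time. Give every long job two holes in its first home and two in its second, without regard to machines. This is a feasible schedule for Problem A′ of the required form.

This schedule fills all holes. Hence the number of loose operations equals the total capacity, as announced in Section 2. Every feasible schedule for Problem $C_p$ therefore uses a pattern in each block and fills all holes.

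**3. From a schedule to a colouring.** Let a feasible schedule for Problem $C_p$ be given. By Lemma 3 i) all boundary vectors coincide, and we number the machines so that they equal $(1,1,-1,-1)$. The numbers of long operations in cell $c$ are then given by (2), with some $t_c,t'_c,\eta_c,\eta'_c$.

Give each long operation on $M_1$ or $M_2$ the value $\lambda(c)$ of the cell $c$ in which it is processed. Cell $c$ contains exactly $2b_c$ such operations. By the definition of the first homes, their total value is
$$\sum_c2b_c\lambda(c)=2\sum_{J\text{ long}}\max\{\lambda(c):c\text{ lies in the window of }J\}.$$
No operation can have a value above the maximum for its job. So every operation attains this maximum.

It follows that the number of long operations on $M_1$ in cells with $\lambda(c)=h$ equals the number of long jobs with maximum $h$. That is,
$$\sum_{\lambda(c)=h}(b_c+4\eta_ct_c)=\sum_{\lambda(c)=h}b_c .$$
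This is the first condition of (7). The same argument for $M_3$, $M_4$ and $\lambda'$ gives the second. We have obtained a weak solution, so $\Gamma$ is 3-colourable.

**4. From a colouring to a schedule.** Take a solution of (7) and apply Lemma 3 ii) in every cell. On $M_1$, process each job of the second kind in its first home. This leaves $K+4\eta_ct_c\ge0$ holes on $M_1$ in cell $c$.

By (7), the number of holes left on $M_1$ in the cells with $\lambda(c)=h$ is $K$ times the number of these cells. Exactly this many jobs of the first kind were introduced for these cells, and their common window contains all of them. So these jobs can take the holes.

Treat $M_2$ in the same way. Treat $M_3$ and $M_4$ using $\lambda'$ and the second homes, with the two kinds interchanged. The holes used by long jobs lie in pairwise different blocks, so no long job is on two machines at once. The schedule is feasible. ■

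Theorem 1 also rules out transformations which only keep the number of unnecessary preemptions small.

**Theorem 2** *Fix $p\ge2$ and $0<\varepsilon<1$. Consider instances with four machines and dates which are multiples of $1/p$. Unless P = NP, no polynomial algorithm transforms every feasible schedule for Problem A′ into a feasible schedule for Problem B′ and uses at most $n^{1-\varepsilon}$ preemptions whenever a feasible open-shop schedule without preemption exists.*

**Proof:** Let the instance of Theorem 1 have $n_1$ jobs. Take $k=n_1^{\lceil1/\varepsilon\rceil}$ copies in disjoint time intervals, together with their parallel-machine schedules. Then $n=kn_1$ and $k>n^{1-\varepsilon}$.

If $\Gamma$ is 3-colourable, no preemption is needed. Otherwise every copy needs at least one. Counting the preemptions in the output would therefore decide 3-colourability. ■

## 6 Concluding Remarks

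For half-integer dates, Theorem 1 determines how much lateness a polynomial algorithm must be allowed. If an instance is feasible, it remains feasible when all dates are rounded up to integers, since the start times can be rounded up as well. The method of [2] then gives a nonpreemptive schedule in which no job is more than $1/2$ late. A schedule with maximum lateness below $1/2$ becomes feasible when its start times are rounded down to multiples of $1/2$. So the guarantee $1/2$ cannot be improved unless P = NP.

We know of no earlier hardness result for meeting windows in an open shop in which every job visits every machine and all operations have the same length. The closest results differ from ours as follows.

- Lawler et al. [11] prove strong NP-hardness of minimizing maximum lateness in a two-machine open shop, using arbitrary processing times.
- Hardness results for unit operations use additional features. Examples are arbitrary availability sets and missing operations (Even et al. [4]), job-dependent time lags (Kubiak [10]), and the choice of late jobs with an unbounded number of machines (Kravchenko [9]).
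- Elffers and de Weerdt [3] obtain a similar boundary between unit and non-unit lengths for a single machine with windows. Their problem has two different job lengths.

The use of edge colouring in Lemma 2 follows [2]. Encoding several equations by the digits of one number, as in Lemma 3, is the classical device of Karp [7].

We have made no attempt to keep the reduction small. It is written for exactly four machines, and hence also covers the problem in which $m$ is part of the input. It does not settle other fixed values of $m$, because an additional machine must be visited by every job and cannot simply be left idle. The cases $m=2$ and $m=3$ seem the most interesting ones for further work.
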